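\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\SC}{\mathcal{C}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Ag}{\mathbf{A}}
\newcommand{\Var}{\mathbf{X}}
\newcommand{\as}{{:=}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\LEL}{\mathbf{LEL}^{[:=]}}
\newcommand{\ax}[1]{\mathtt{#1}}
\newcommand{\axk}[1]{\mathtt{#1}^{\K}}
\newcommand{\axa}[1]{\mathtt{#1}^{[:=]}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Completeness Proof for Term-Modal Logic with\\
Assignment Operators on Impure Simplicial Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
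Yang's system $\LEL$ is a term-modal logic of distributed knowledge for
finitely many agents who may die. Its completeness was proved by extending
the language, constructing special consistent sets paired with assignments,
unraveling a quasi-model, and taking a quotient. In this paper, we give a
direct proof that needs none of these steps. We observe that every ordinary
maximal consistent set already has a suitable assignment. We then define a
simplicial model in which each vertex carries a maximal consistent set and a
timestamp, and the knowledge of a face is read from its latest vertex. This
recovers Yang's theorem in full: soundness and strong completeness, for sets
of possibly open formulas, with respect to local epistemic models, proper
local epistemic models and simplicial models.
\end{abstract}

\section{Introduction}\label{sec.intro}

In a \emph{simplicial model} for epistemic logic, a vertex is a local state
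of an agent, and a facet is a global state. When the complex is
\emph{impure}, some agents are missing from some facets, and are thought of
as dead there. Yang \cite{Yang} proposed to describe such models in a
term-modal language where an agent is mentioned only through an
\emph{assignment operator}: $[x\as a]\phi$ holds when $a$ is dead, or when
$\phi$ holds with $x$ denoting $a$. The main result of that paper
(Theorem~4.2, with Corollary~4.3) is that a system called $\LEL$ is sound and
strongly complete for this language, which has finitely many agents and a
distributed knowledge operator that applies to sentences.

A completeness proof meets two difficulties. The first is that free variables
must denote living agents. In \cite{Yang}, agents are added to the language
as variables, maximality is relativized to a set of free variables, and a
Lindenbaum construction in several stages produces a consistent set together
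with a ``coherent'' assignment. The second is that the canonical relation of
a group need not be the intersection of the relations of its members. In
\cite{Yang}, this is repaired by tree-unraveling. The resulting model is
made proper by a quotient, and a correspondence theorem turns it into a
complex.

For the second difficulty, there are two established methods. One uses
\emph{paths}. It goes back to work such as \cite{FHV}, and is applied to a
propositional language on impure complexes in \cite{GKLR}. W\'ang and
\AA gotnes \cite{WA} streamlined it by taking paths of maximal consistent
sets as worlds from the outset; in the $S5$ case, two paths are compared
through a common initial segment. The other method uses \emph{copies} of the
canonical worlds \cite{BvD,Bal}. In \cite[Proposition~8]{Bal}, for instance,
a copy is indexed by a function on pairs of groups and agents, and
accessibility requires one symmetric-difference equation for each group.
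Substituting either method into the proof in \cite{Yang} would still leave
the first difficulty, as well as the passage to proper and simplicial models.

In this paper, we handle both difficulties with less machinery. For the
first, we use ordinary maximal consistent sets in the original language. If
$a$ is alive according to such a set $\Gamma$, then
$\{\phi\mid[x\as a]\phi\in\Gamma\}$ is again maximal consistent. A single
application of one axiom shows that for each $x$, some $a$ makes this set
\emph{equal to $\Gamma$}. We let $x$ denote that $a$.

For the second, suppose that $a$ and $b$ are the living agents in both
$\Gamma$ and $\Delta$, and that each of them knows the same in $\Gamma$ as in
$\Delta$, while their distributed knowledge differs. If a vertex recorded
only what its agent knows, $\Gamma$ and $\Delta$ would collapse into one
edge. We let a vertex record a whole maximal consistent set and a
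\emph{timestamp}, and read the knowledge of a face from its latest vertex:
\begin{center}
\begin{tikzpicture}[v/.style={draw,rounded corners,inner sep=3pt}]
\node[v] (p) at (0,0) {$a,0,\Gamma$};
\node[v] (q) at (3,0) {$b,0,\Gamma$};
\node[v] (r) at (6,0) {$a,1,\Delta$};
\node[v] (s) at (9,0) {$b,2,\Gamma$};
\draw[thick] (p) -- node[above] {$\Gamma$} (q);
\draw[thick] (q) -- node[above] {$\Delta$} (r);
\draw[thick] (r) -- node[above] {$\Gamma$} (s);
\end{tikzpicture}
\end{center}
To extend a face to a facet for $\Delta$, we give each missing agent the set
$\Delta$ with a later stamp. Every face of the result is either old or reads
its knowledge from $\Delta$. This case distinction
(Lemma~\ref{lem.exist}) replaces both the comparison of paths and the
solution of equations. The model is simplicial by construction, so properness
is automatic.

The theorem and the axioms are Yang's, and only the proof is our
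contribution. It assumes no result of \cite{Yang}, and uses only Lindenbaum's
Lemma and the basic properties of maximal consistent sets. Some of its ideas
have precedents. Viewing a change of assignment as a modality is familiar
from the modal study of first-order logic \cite{ABN}. Keeping some
coordinates of a tuple and making the others fresh is the basic step of the
representation theorems in \cite{ABN,BvB}. There, a fresh object is labeled
by the path on which it was created, and our labels can be seen as retaining
only the length and the endpoint of such a path. Ordering by timestamps, with
ties broken by agent names, is borrowed from Lamport \cite{Lam}.

We proceed as follows. Section~\ref{sec.language} recalls the logic and
states the theorem. Section~\ref{sec.mcs} extracts assignments and group
knowledge from maximal consistent sets. Section~\ref{sec.model} builds the
model and proves completeness, and Section~\ref{sec.con} concludes. Soundness
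is checked in Appendix~\ref{sec.appendix}.

\section{Language, Semantics and Axiomatization}\label{sec.language}

We begin with the definitions from \cite{Yang}. Throughout, $\Ag$ is a finite
non-empty set of agents, $\Var$ is a countably infinite set of variables
disjoint from $\Ag$, and $\mathbf{P}$ is a countable set of unary predicates.

\begin{definition}[Language]
Formulas are generated by
\[
\phi ::= p_x \mid \top \mid \neg\phi \mid (\phi\wedge\phi) \mid
[x\as a]\phi \mid \K_X\alpha ,
\]
with $p\in\mathbf{P}$, $x\in\Var$, $a\in\Ag$, $X$ a finite (possibly empty)
subset of $\Var$, and $\alpha$ a \emph{sentence}, that is, a formula without
free variables. Here $FV(p_x)=\{x\}$,
$FV([x\as a]\phi)=FV(\phi)\setminus\{x\}$ and $FV(\K_X\alpha)=X$, with the
usual Boolean clauses.

We write $\bot$ for $\neg\top$ and $\lr{x\as a}\phi$ for
$\neg[x\as a]\neg\phi$. Substituting $y$ for the free occurrences of $x$ in
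$\phi$ gives $\phi[y/x]$. The substitution is \emph{admissible} when none of
these occurrences lies in the scope of an operator $[y\as b]$.
\end{definition}

The letters $\alpha,\beta$ always stand for sentences. A \emph{prefix}
$[\vec x\as\vec a]$ is a possibly empty string
$[x_1\as a_1]\cdots[x_n\as a_n]$ in which the variables are distinct; the
agents may repeat.\footnote{Distinctness is tacit in \cite{Yang}, but is
needed for the soundness of $\ax{ENI}$ below. Take $\Ag=\{a,b,c\}$ and a
complex consisting of an $ab$-edge and a $bc$-edge with a common $b$-vertex.
Then $[x\as a][x\as b]([x\as c]\bot\to\K_x[x\as c]\bot)$ fails at the first
edge. Likewise, $\Var$ is only called countable in \cite{Yang}, but fresh
variables are used there, as they are here.} We write $\{\vec x\}$ and
$\{\vec a\}$ for the sets of entries, $\K_{\vec x}$ for $\K_{\{\vec x\}}$,
and $\K_x$ for $\K_{\{x\}}$.

\begin{definition}[Local Epistemic Model]
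Consider a tuple $\M=(W,\delta,\{R_a\}_{a\in\Ag},\rho)$ with $W\neq\emptyset$
and $R_a\subseteq W\times W$, such that
$\emptyset\neq\delta(w)\subseteq\Ag$ and $\rho(p,w)\subseteq\delta(w)$ for
all $w\in W$ and $p\in\mathbf{P}$, and $R_a(w)=\emptyset$ whenever
$a\notin\delta(w)$. Put $R_B=\bigcap_{a\in B}R_a$, with
$R_\emptyset=W\times W$. Then $\M$ is a \emph{local epistemic model} if:
\begin{itemize}
\item[(L1)] each $R_a$ restricts to an equivalence relation on
$\{w\mid a\in\delta(w)\}$;
\item[(L2)] $wR_av$ implies $a\in\delta(v)$;
\item[(L3)] $wR_av$ and $a\in\rho(p,w)$ imply $a\in\rho(p,v)$;
\item[(L4)] $wR_{\delta(w)}v$ implies $\delta(v)\subseteq\delta(w)$.
\end{itemize}
It is \emph{proper} if moreover $R_{\delta(w)}(w)=\{w\}$ for every $w$.
\end{definition}

\begin{definition}[Simplicial Model]
A \emph{simplicial model} $\SC=(\mathcal V,C,\chi,\ell)$ consists of a
non-empty set $\mathcal V$ of vertices; a family $C$ of non-empty subsets of
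$\mathcal V$, called \emph{faces}, which contains all singletons and is
closed under non-empty subsets; a coloring $\chi:\mathcal V\to\Ag$ that is
injective on each face; and a labeling $\ell:\mathbf P\to\wp(\mathcal V)$.
The maximal faces are called \emph{facets}.
\end{definition}

\begin{definition}[Semantics]
An assignment $\sigma:\Var\to\Ag$ is \emph{admissible} for $\phi$ at a world
$w$ (at a facet $F$) if it maps $FV(\phi)$ into $\delta(w)$ (into $\chi[F]$).
For admissible assignments, truth is given by the Boolean clauses and
\[
\begin{array}{lcl}
\M,w,\sigma\vDash p_x &\text{iff}& \sigma(x)\in\rho(p,w),\\
\M,w,\sigma\vDash [x\as a]\phi &\text{iff}&
 a\notin\delta(w)\text{ or }\M,w,\sigma[x\mapsto a]\vDash\phi,\\
\M,w,\sigma\vDash \K_X\alpha &\text{iff}&
 \M,v,\sigma\vDash\alpha\text{ for all }v\in R_{\sigma[X]}(w);\\[0.5em]
\SC,F,\sigma\Vdash p_x &\text{iff}& \sigma(x)\in\chi[F\cap\ell(p)],\\
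\SC,F,\sigma\Vdash [x\as a]\phi &\text{iff}&
 a\notin\chi[F]\text{ or }\SC,F,\sigma[x\mapsto a]\Vdash\phi,\\
\SC,F,\sigma\Vdash \K_X\alpha &\text{iff}&
 \SC,G,\sigma\Vdash\alpha\text{ for all facets $G$ with }
 \sigma[X]\subseteq\chi[F\cap G].
\end{array}
\]
A formula $\phi$ is a \emph{consequence} of a set $\Sigma$ over a class of
models if, at every point of such a model, every assignment that is
admissible for all of $\Sigma\cup\{\phi\}$ and satisfies $\Sigma$ also
satisfies $\phi$.
\end{definition}

By an immediate induction, truth depends only on the values of the free
variables. We need only the easy half of the correspondence between the two
semantics in \cite{Yang}, and we include its proof.

\begin{proposition}\label{prop.lem}
The facets of a simplicial model are the worlds of a proper local epistemic
model with the same admissible assignments and the same truth relation.
\end{proposition}

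\begin{proof}
Put $\delta(F)=\chi[F]$ and $\rho(p,F)=\chi[F\cap\ell(p)]$, and let $FR_aG$
mean that $F$ and $G$ share a vertex of color $a$. A facet has at most one
such vertex, so (L1)--(L3) hold. Also, $FR_{\delta(F)}G$ iff $F\subseteq G$
iff $F=G$, which gives (L4) and properness. The two sets of truth clauses now
coincide.
\end{proof}

The system $\LEL$ has all propositional tautologies and the following axioms:
\[
\begin{array}{ll}
\axk{K} & \K_X(\alpha\to\beta)\to(\K_X\alpha\to\K_X\beta)\\
\axk{MONO} & \K_X\alpha\to\K_Y\alpha\quad(X\subseteq Y)\\
\axa{K} & [x\as a](\phi\to\psi)\to([x\as a]\phi\to[x\as a]\psi)\\
\axa{DET} & \lr{x\as a}\phi\to[x\as a]\phi\\
\axa{TR} & \phi\to[x\as a]\phi\quad(x\notin FV(\phi))\\
\axa{SUB} & [y\as a]([x\as a]\phi\to\phi[y/x])
 \quad(\phi[y/x]\text{ admissible})\\
\axa{COM} & [x\as a][y\as b]\phi\to[y\as b][x\as a]\phi\quad(x\neq y)\\
\axa{UI} & \big(\bigwedge_{a\in\Ag}[x\as a]\phi\big)\to\phi\\[0.4em]
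\axk{T} & \K_X\alpha\to\alpha\\
\ax{KNI} & [\vec x\as\vec a](\neg\K_{\vec x}\alpha\to
 \K_{\vec x}[\vec x\as\vec a]\neg\K_{\vec x}\alpha)\\
\ax{EPI} & [x\as a]\K_x\lr{x\as a}\top\\
\ax{API} & [x\as a](p_x\to\K_x[x\as a]p_x)\\
\ax{ENI} & [\vec x\as\vec a]\big(\bigwedge_{b\notin\{\vec a\}}[x\as b]\bot\to
 \K_{\vec x}\bigwedge_{b\notin\{\vec a\}}[x\as b]\bot\big).
\end{array}
\]
Its rules are modus ponens, $\axk{NEC}$ (from $\alpha$ infer
$\K_\emptyset\alpha$) and $\axa{NEC}$ (from $\phi$ infer $[x\as a]\phi$). We
write $\Sigma\vdash\phi$ when $\bigwedge\Sigma_0\to\phi$ is a theorem for some
finite $\Sigma_0\subseteq\Sigma$. The following is verified in
Appendix~\ref{sec.appendix}.

\begin{proposition}[Soundness]\label{prop.sound}
If $\Sigma\vdash\phi$, then $\phi$ is a consequence of $\Sigma$ over local
epistemic models.
\end{proposition}

We can now state the result to be proved.

\begin{theorem}[Yang \cite{Yang}]\label{thm.main}
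For any set $\Sigma\cup\{\phi\}$ of formulas, the following are equivalent:
\begin{itemize}
\item[(a)] $\Sigma\vdash\phi$;
\item[(b)] $\phi$ is a consequence of $\Sigma$ over local epistemic models;
\item[(c)] $\phi$ is a consequence of $\Sigma$ over proper local epistemic
models;
\item[(d)] $\phi$ is a consequence of $\Sigma$ over simplicial models.
\end{itemize}
\end{theorem}

\section{Assignments and Knowledge in Maximal Consistent Sets}\label{sec.mcs}

An \emph{MCS} is a maximal $\LEL$-consistent set in the ordinary sense, so it
decides every formula, open or closed. We first find an assignment for each
MCS.

\begin{definition}[Update and Fitting Assignment]
For an MCS $\Gamma$, let
\[
\Gamma^{x\as a}=\{\phi\mid[x\as a]\phi\in\Gamma\},\qquad
\delta(\Gamma)=\{a\mid\lr{x\as a}\top\in\Gamma\text{ for some }x\}.
\]
The set $\Gamma^{\vec x\as\vec a}$ is defined in the same way, and results
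from successive single updates. An assignment $\sigma$ \emph{fits} $\Gamma$
if $\Gamma^{x\as\sigma(x)}=\Gamma$ for every variable $x$.
\end{definition}

Thus, when $\sigma$ fits $\Gamma$, we may add or drop an operator
$[x\as\sigma(x)]$ in front of a formula without affecting its membership in
$\Gamma$.

\begin{lemma}\label{lem.update}
Let $\Gamma$ be an MCS.
\begin{itemize}
\item[(i)] If $a\notin\delta(\Gamma)$, then $\Gamma^{x\as a}$ contains every
formula. If $a\in\delta(\Gamma)$, then $\Gamma^{x\as a}$ is an MCS that
agrees with $\Gamma$ on all formulas in which $x$ is not free.
\item[(ii)] Some assignment fits $\Gamma$, and any such assignment takes its
values in $\delta(\Gamma)$.
\item[(iii)] If $\sigma$ fits $\Gamma$ and $a\in\delta(\Gamma)$, then
$\sigma[x\mapsto a]$ fits $\Gamma^{x\as a}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i): By $\axa{NEC}$ and $\axa{K}$, the set $\Gamma^{x\as a}$ contains all
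theorems and is closed under modus ponens. By $\axa{DET}$, it contains $\phi$
or $\neg\phi$ for each $\phi$. If $\lr{x\as a}\top\notin\Gamma$, it contains
$\bot$, and hence everything. Otherwise it is an MCS, and $\axa{TR}$ for
$\phi$ and $\neg\phi$ gives the agreement. In this second case, the instance
$[x\as a]([y\as a]\bot\to\bot)$ of $\axa{SUB}$ puts $\lr{y\as a}\top$ in
$\Gamma^{x\as a}$, and so in $\Gamma$, for every $y$. Hence the case
distinction does not depend on $x$, and (i) follows.

Note that by (i), an update of an MCS equals that MCS as soon as it is
included in it.

(ii): Fix $x$, and suppose that $\Gamma^{x\as a}\neq\Gamma$ for every $a$.
Choose $\phi_a\in\Gamma^{x\as a}\setminus\Gamma$. Then
$\bigvee_{a\in\Ag}\phi_a$ belongs to every $\Gamma^{x\as a}$ but not to
$\Gamma$, contrary to $\axa{UI}$. The claim about values follows from (i).

(iii): Write $\Gamma'=\Gamma^{x\as a}$. The instance
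$[x\as a]([x\as a]\phi\to\phi)$ of $\axa{SUB}$ gives
$(\Gamma')^{x\as a}\subseteq\Gamma'$. For $y\neq x$, $\axa{COM}$ gives
$(\Gamma')^{y\as\sigma(y)}\subseteq(\Gamma^{y\as\sigma(y)})^{x\as a}=\Gamma'$.
\end{proof}

Next, we describe what a group of agents knows according to an MCS.

\begin{definition}[Group Knowledge]
For an MCS $\Gamma$ and $B\subseteq\Ag$, let
\[
\Gamma_B=\{\alpha\mid[\vec x\as\vec a]\K_{\vec x}\alpha\in\Gamma
\text{ for some prefix with }\{\vec a\}\subseteq B\}.
\]
\end{definition}

Clearly $\Gamma_B$ grows with $B$. Both $\Gamma_B$ and $\delta(\Gamma)$
depend only on the sentences in $\Gamma$, so they are unchanged by an update
with an agent from $\delta(\Gamma)$.

\begin{lemma}\label{lem.name}
If $\sigma$ fits the MCS $\Gamma$, then $\K_X\alpha\in\Gamma$ iff
$\alpha\in\Gamma_{\sigma[X]}$.
\end{lemma}

\begin{proof}
From left to right, add the operators $[x\as\sigma(x)]$ for $x\in X$. For the
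converse, we first show that whenever $\tau$ fits an MCS $\Delta$,
\begin{equation}\label{eq.rename}
\K_Y\alpha\in\Delta\ \text{ and }\ \tau[Y]\subseteq\tau[Z]
\quad\text{imply}\quad\K_Z\alpha\in\Delta.
\end{equation}
Given $y\in Y\setminus Z$, put $a=\tau(y)$ and choose $z\in Z$ with
$\tau(z)=a$. Since $\tau$ fits $\Delta$, the instance
$[z\as a]([y\as a]\K_Y\alpha\to(\K_Y\alpha)[z/y])$ of $\axa{SUB}$ lets us
replace $y$ by $z$ in $Y$. Repeat this until $Y\subseteq Z$, and apply
$\axk{MONO}$.

Now let $[\vec y\as\vec a]\K_{\vec y}\alpha\in\Gamma$ with
$\{\vec a\}\subseteq\sigma[X]$. Take distinct variables $\vec z$ outside
$X\cup\{\vec y\}$, and put $\Gamma'=\Gamma^{\vec z\as\vec a}$ and
$\Gamma''=(\Gamma')^{\vec y\as\vec a}$. By Lemma~\ref{lem.update}, these are
MCSs, fitted by $\sigma'=\sigma[\vec z\mapsto\vec a]$ and
$\sigma'[\vec y\mapsto\vec a]$ respectively. As $\Gamma'$ has the same
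sentences as $\Gamma$, we have $\K_{\vec y}\alpha\in\Gamma''$. Using
\eqref{eq.rename} and Lemma~\ref{lem.update}(i) alternately, we obtain in turn
\[
\K_{\vec z}\alpha\in\Gamma'',\qquad \K_{\vec z}\alpha\in\Gamma',\qquad
\K_X\alpha\in\Gamma',\qquad \K_X\alpha\in\Gamma.\qedhere
\]
\end{proof}

The usual reasoning about canonical models for $S5$ now applies.

\begin{lemma}\label{lem.know}
Let $\Gamma,\Delta$ be MCSs, and let $B\subseteq\delta(\Gamma)$.
\begin{itemize}
\item[(i)] $\Gamma_B\subseteq\Gamma$. A sentence belongs to $\Gamma_B$ iff it
belongs to every MCS that includes $\Gamma_B$.
\item[(ii)] If $\Gamma_B\subseteq\Delta$, then $B\subseteq\delta(\Delta)$ and
$\Delta_B=\Gamma_B$.
\item[(iii)] If $\Gamma_B\subseteq\Delta$ and $B=\delta(\Gamma)$, then
$\delta(\Delta)=B$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a prefix $[\vec x\as\vec a]$ with $\{\vec a\}=B$. For any MCS $\Theta$
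with $B\subseteq\delta(\Theta)$, write $\Theta'=\Theta^{\vec x\as\vec a}$. By
Lemma~\ref{lem.update}, $\Theta'$ is an MCS with the same sentences as
$\Theta$, fitted by an assignment that sends $\vec x$ to $\vec a$. So
Lemma~\ref{lem.name} gives
\begin{equation}\label{eq.box}
\alpha\in\Theta_B\iff\K_{\vec x}\alpha\in\Theta'.
\end{equation}

(i): The inclusion follows from \eqref{eq.box} and $\axk{T}$. Suppose that
$\alpha$ belongs to every MCS that includes $\Gamma_B$. By Lindenbaum's
Lemma, $\vdash\beta_1\to(\cdots\to(\beta_k\to\alpha))$ for some
$\beta_1,\dots,\beta_k\in\Gamma_B$. Then $\axk{NEC}$, $\axk{MONO}$ and
$\axk{K}$ give $\K_{\vec x}\alpha\in\Gamma'$, that is, $\alpha\in\Gamma_B$.
The other direction is trivial.

(ii): By $\ax{EPI}$, $\lr{x\as a}\top\in\Gamma_B\subseteq\Delta$ for all
$a\in B$. So $B\subseteq\delta(\Delta)$, and \eqref{eq.box} applies to
$\Delta$. If $\alpha\notin\Gamma_B$, then $\neg\K_{\vec x}\alpha\in\Gamma'$,
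so $\ax{KNI}$ and \eqref{eq.box} give
$[\vec x\as\vec a]\neg\K_{\vec x}\alpha\in\Gamma_B\subseteq\Delta$. Hence
$\neg\K_{\vec x}\alpha\in\Delta'$, that is, $\alpha\notin\Delta_B$. This
proves $\Delta_B\subseteq\Gamma_B$. In particular
$\Delta_B\subseteq\Gamma$ by (i), so we may exchange the roles of $\Gamma$
and $\Delta$ to get $\Gamma_B\subseteq\Delta_B$.

(iii): The sentence $\bigwedge_{b\notin B}[x\as b]\bot$ is in $\Gamma$, hence
in $\Gamma'$. By $\ax{ENI}$ and \eqref{eq.box}, it is in
$\Gamma_B\subseteq\Delta$. So $\delta(\Delta)\subseteq B$ by
Lemma~\ref{lem.update}(i), and (ii) gives equality.
\end{proof}

\section{Canonical Simplicial Model and Completeness}\label{sec.model}

In this section, we fix an MCS $\Omega$ and construct a simplicial model that
satisfies it. We also fix a linear order on $\Ag$.

\begin{definition}[Representation]
A \emph{node} is a triple $v=(a,n,\Theta)$ consisting of a color
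$\chi(v)=a\in\Ag$, a \emph{stamp} $n\in\mathbb N$ and an MCS $\Theta$. Let
$S$ be a set of nodes with distinct colors. If $S\neq\emptyset$, its
\emph{latest} node is the one with the greatest stamp, ties being broken by
the order on colors. Put
\[
\kappa(S)=\Theta_{\chi[S]},
\]
where $\Theta$ is the MCS in the latest node of $S$, and $\Theta=\Omega$ if
$S=\emptyset$.

A set $F$ of nodes with distinct colors \emph{represents} an MCS $\Gamma$ if
\[
\chi[F]=\delta(\Gamma)\qquad\text{and}\qquad
\kappa(S)=\Gamma_{\chi[S]}\ \text{ for every }S\subseteq F.
\]
\end{definition}

For example, $F_\Omega=\{(a,0,\Omega)\mid a\in\delta(\Omega)\}$ represents
$\Omega$. One set may represent several MCSs. In particular, if $F$
represents $\Gamma$ and $a\in\delta(\Gamma)$, then $F$ also represents
$\Gamma^{x\as a}$.

The next lemma takes the place of unraveling.

\begin{lemma}[Existence]\label{lem.exist}
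Let $F$ represent $\Gamma$, let $S\subseteq F$, and put $B=\chi[S]$. An MCS
$\Delta$ is represented by some $G\supseteq S$ iff $\Gamma_B\subseteq\Delta$.
\end{lemma}

\begin{proof}
If $G\supseteq S$ represents $\Delta$, then
$\Gamma_B=\kappa(S)=\Delta_B\subseteq\Delta$ by Lemma~\ref{lem.know}(i).

Conversely, let $\Gamma_B\subseteq\Delta$. Choose $n$ greater than all stamps
in $S$, and put
\[
G=S\cup\{(a,n,\Delta)\mid a\in\delta(\Delta)\setminus B\}.
\]
The colors in $G$ are distinct, and $\chi[G]=\delta(\Delta)$ by
Lemma~\ref{lem.know}(ii). Let $T\subseteq G$ and $E=\chi[T]$. If
$T\not\subseteq S$, the latest node of $T$ carries $\Delta$, so
$\kappa(T)=\Delta_E$. If $T\subseteq S$, then
$\Gamma_E\subseteq\Gamma_B\subseteq\Delta$, so
$\kappa(T)=\Gamma_E=\Delta_E$ by Lemma~\ref{lem.know}(ii).
\end{proof}

\begin{definition}[Canonical Simplicial Model]
The faces of $\SC^\Omega$ are the non-empty subsets of the sets that
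represent some MCS. Its vertices are the nodes occurring in these faces,
colored by $\chi$. A vertex $v$ of color $a$ belongs to $\ell(p)$ iff
$[y\as a]p_y\in\kappa(\{v\})$ for some variable $y$.
\end{definition}

\begin{lemma}\label{lem.facet}
$\SC^\Omega$ is a simplicial model, and its facets are exactly the sets that
represent some MCS.
\end{lemma}

\begin{proof}
Representing sets are non-empty by Lemma~\ref{lem.update}(ii), and $F_\Omega$
is one of them. So $\SC^\Omega$ is a simplicial model, and it remains to show
that no representing set properly includes another. Let $F\subseteq G$
represent $\Gamma$ and $\Delta$ respectively. Lemma~\ref{lem.exist} with
$S=F$ gives $\Gamma_{\delta(\Gamma)}\subseteq\Delta$. By
Lemma~\ref{lem.know}(iii), $\chi[G]=\chi[F]$, and therefore $G=F$.
\end{proof}

If $F$ represents $\Gamma$ and $\sigma$ fits $\Gamma$, then $\sigma$ is
admissible at $F$ for every formula, by Lemma~\ref{lem.update}(ii). So the
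following statement makes sense.

\begin{lemma}[Truth]\label{lem.truth}
If $F$ represents $\Gamma$ and $\sigma$ fits $\Gamma$, then for every formula
$\phi$,
\[
\SC^\Omega,F,\sigma\Vdash\phi\iff\phi\in\Gamma.
\]
\end{lemma}

\begin{proof}
We use induction on $\phi$, for all $F$, $\Gamma$ and $\sigma$ at once. The
Boolean cases are immediate.

For $p_x$: Let $a=\sigma(x)$, and let $v$ be the vertex of color $a$ in $F$.
Since $\kappa(\{v\})=\Gamma_{\{a\}}$, the left side says that
$[y\as a]p_y\in\Gamma_{\{a\}}$ for some $y$. In that case
$[y\as a]p_y\in\Gamma$ by Lemma~\ref{lem.know}(i), and the instance
$[x\as a]([y\as a]p_y\to p_x)$ of $\axa{SUB}$ gives $p_x\in\Gamma$, because
$\sigma$ fits $\Gamma$. Conversely, if $p_x\in\Gamma$, then $\ax{API}$ gives
$\K_x[x\as a]p_x\in\Gamma$, so $[x\as a]p_x\in\Gamma_{\{a\}}$ by
Lemma~\ref{lem.name}.

For $[x\as a]\psi$: If $a\notin\delta(\Gamma)=\chi[F]$, both sides hold, by
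Lemma~\ref{lem.update}(i). Otherwise $F$ represents $\Gamma^{x\as a}$, and
$\sigma[x\mapsto a]$ fits this MCS by Lemma~\ref{lem.update}(iii). By the
induction hypothesis, $\SC^\Omega,F,\sigma[x\mapsto a]\Vdash\psi$ iff
$\psi\in\Gamma^{x\as a}$, which is the claim.

For $\K_X\alpha$: Let $B=\sigma[X]$, and let $S$ consist of the vertices of
$F$ with colors in $B$. For a facet $G$, the condition
$B\subseteq\chi[F\cap G]$ means $S\subseteq G$. Every MCS has a fitting
assignment, and the truth of the sentence $\alpha$ does not depend on the
assignment. So by the induction hypothesis, if $G$ represents $\Delta$, then
$\alpha$ is true at $G$ iff $\alpha\in\Delta$. Hence
\begin{align*}
&\SC^\Omega,F,\sigma\Vdash\K_X\alpha\\
&\quad\iff\alpha\in\Delta\text{ for every MCS $\Delta$ represented by some }
 G\supseteq S &&\text{(Lemma~\ref{lem.facet})}\\
&\quad\iff\alpha\in\Delta\text{ for every MCS }\Delta\supseteq\Gamma_B
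 &&\text{(Lemma~\ref{lem.exist})}\\
&\quad\iff\alpha\in\Gamma_B &&\text{(Lemma~\ref{lem.know}(i))}.
\end{align*}
By Lemma~\ref{lem.name}, the last condition is equivalent to
$\K_X\alpha\in\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Proposition~\ref{prop.sound} shows that (a) implies (b). Trivially (b)
implies (c), and (c) implies (d) by Proposition~\ref{prop.lem}. Finally,
suppose that (a) fails. Extend $\Sigma\cup\{\neg\phi\}$ to an MCS $\Omega$,
and take an assignment $\sigma$ that fits $\Omega$. At the facet $F_\Omega$
of $\SC^\Omega$, this assignment is admissible for all formulas, and by
Lemma~\ref{lem.truth} it satisfies $\Sigma$ and falsifies $\phi$. So (d)
fails.
\end{proof}

\section{Conclusion}\label{sec.con}

We have proved the soundness and strong completeness of $\LEL$ for all three
classes of models, using a single simplicial construction. Assignments come
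from the fixed points of updates, and distributed knowledge is handled by
letting the latest vertex of a face determine what the face knows.

Two limitations suggest further work. The stamps are unbounded, so the
construction as it stands does not yield finite models, and one may ask
whether a bounded system of stamps could replace them. Also,
Lemma~\ref{lem.exist} rests on the $S5$ property in
Lemma~\ref{lem.know}(ii), whereas the methods of \cite{WA,Bal} cover weaker
logics as well. We have not examined whether timestamps help there.

\begin{thebibliography}{9}

\bibitem{ABN} H. Andr\'eka, J. van Benthem and I. N\'emeti (1998):
\emph{Modal Languages and Bounded Fragments of Predicate Logic}.
Journal of Philosophical Logic 27, pp.~217--274.

\bibitem{Bal} P. Balbiani (2025):
\emph{Intuitionistic Modal Logics: Epistemic Reasoning with Distributed
Knowledge}. arXiv:2509.13038.

\bibitem{BvD} P. Balbiani and H. van Ditmarsch (2024):
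\emph{Towards Dynamic Distributed Knowledge}.
In: Advances in Modal Logic 15, College Publications.

\bibitem{BvB} A. Baltag and J. van Benthem (2021):
\emph{A Simple Logic of Functional Dependence}.
Journal of Philosophical Logic 50, pp.~939--1005.

\bibitem{FHV} R. Fagin, J. Y. Halpern and M. Y. Vardi (1992):
\emph{What Can Machines Know? On the Properties of Knowledge in Distributed
Systems}. Journal of the ACM 39(2), pp.~328--376.

\bibitem{GKLR} \'E. Goubault, R. Kniazev, J. Ledent and S. Rajsbaum (2023):
\emph{Simplicial Models for the Epistemic Logic of Faulty Agents}.
arXiv:2311.01351.

\bibitem{Lam} L. Lamport (1978):
\emph{Time, Clocks, and the Ordering of Events in a Distributed System}.
Communications of the ACM 21(7), pp.~558--565.

\bibitem{WA} Y. N. W\'ang and T. \AA gotnes (2020):
\emph{Simpler Completeness Proofs for Modal Logics with Intersection}.
arXiv:2004.02120.

\bibitem{Yang} Y. Yang (2025):
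\emph{Impure Simplicial Complex and Term-Modal Logic with Assignment
Operators}. In: Proceedings of TARK 2025, EPTCS. arXiv:2511.22391.

\end{thebibliography}

\appendix

\section{Appendix}\label{sec.appendix}

\subsection{Proof of Proposition~\ref{prop.sound}}

\begin{proof}
Fix a local epistemic model $\M$. Truth depends only on the free variables,
and every $\delta(w)$ is non-empty. So it suffices to show that each theorem
is true at each world $w$ under each $\sigma:\Var\to\delta(w)$. Tautologies
have this property, and the three rules preserve it. For $\axk{NEC}$, this
uses that the premise is a sentence.

The axioms $\axk{K}$ and $\axk{MONO}$ hold because $\K_X$ quantifies
universally over $R_{\sigma[X]}(w)$, a set that shrinks as $X$ grows. An
operator $[x\as a]$ either makes every formula true at $w$ or just changes
the value of $x$. This gives $\axa{K}$, $\axa{DET}$, $\axa{TR}$ and
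$\axa{COM}$. For $\axa{UI}$, use the conjunct with $a=\sigma(x)$.

For $\axa{SUB}$, we show by induction on $\phi$ that for admissible
substitutions,
\[
\M,w,\sigma\vDash\phi[y/x]\iff\M,w,\sigma[x\mapsto\sigma(y)]\vDash\phi.
\]
We may assume that $x$ is free in $\phi$. In $p_x$ and $\K_X\alpha$, only the
subscript changes, and it denotes the same agents on both sides. The Boolean
cases are immediate. In $[z\as b]\psi$, we have $z\neq x$, and $z\neq y$ by
admissibility, so the two changes of assignment commute and the induction
hypothesis applies. Consequently, once $y$ has been assigned a living agent
$a$, the formulas $[x\as a]\phi$ and $\phi[y/x]$ have the same truth value.

By (L1) and (L2), $R_B$ is an equivalence relation on
$\{v\mid B\subseteq\delta(v)\}$ and does not lead out of this set. Its
reflexivity gives $\axk{T}$. In the four remaining axioms, let $B$ be the set
of agents in the outer prefix. If $B\not\subseteq\delta(w)$, the axiom holds
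vacuously. Otherwise the variables of the prefix, being distinct, come to
denote exactly $B$. Then $\ax{KNI}$ holds because $R_B(v)=R_B(w)$ for all
$v\in R_B(w)$. The axioms $\ax{EPI}$ and $\ax{API}$ follow from (L2) and (L3)
respectively. The antecedent of $\ax{ENI}$ says that $\delta(w)=B$, and then
(L4) gives its consequent.
\end{proof}

\end{document}
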